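# The Price of Texture in Globally Optimal Exemplar Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much branching is needed to certify a global optimum when exemplar-based reconstruction is extended from shape to shape and texture. The image is the pixelwise product of a convex combination of $m$ shading exemplars and a convex combination of $m$ albedo exemplars, with bounded data and a fixed number of lighting parameters. For a small tolerance $\epsilon$ on the mean absolute or RMS error, and $m\ge 2/\epsilon$, we solve the problem with $(\epsilon m)^{O(1/\epsilon)}$ convex programs. We also construct instances on which every branch and bound method that convexifies the predicted image needs $(\epsilon m)^{\Omega(1/\epsilon)}$ leaves, however it branches.

Certificates of size $m^{O(1/\epsilon)}$ exist that never subdivide the texture weights, whereas rectangular subdivision can need $2^{\Omega(m)}$ leaves. For general bounded bilinear fitting over two simplices, the worst-case size is $m^{\Theta(1/\epsilon^2)}$ once $m$ is large. These bounds are unconditional. Under the Satisfiability Hypothesis, no algorithm lowers either power of $1/\epsilon$ in the exponent.

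## 1. Introduction

Many quantities in vision are modeled as blends of stored examples. The shape of a face may be a combination of scanned shapes, and its albedo a combination of recorded textures [6]. Image formation multiplies these blends with each other and with a few camera or lighting parameters, so fitting them is a nonconvex problem.

Chandraker and Kriegman [7] solve the bilinear case to global optimality. They subdivide only the camera parameters and leave the many exemplar weights to a convex solver. They close by asking for a treatment of trilinearity that improves on a reduction to bilinear terms, so that texture can be included. The obstacle is that the model then has two large sets of variables, and fixing the small set no longer makes it convex.

This paper establishes how far that extension can go. Let $m$ be the number of exemplars of each kind and $\epsilon$ a sufficiently small tolerance on the per-pixel error. Weights lie in simplices, data are bounded and the lighting dimension is fixed. We count the leaves needed by methods which, like that of [7], obtain lower bounds by convexifying the set of predicted images. In both the $L_1$ and $L_2$ norms, the worst cases are as follows.

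| Model | Subdivision | Leaves | Range |
|---|---|---|---|
| Textured | rectangles | $2^{\Omega(m)}$ | $\epsilon\le 1/50$ |
| Textured | arbitrary | $(\epsilon m)^{\Theta(1/\epsilon)}$ | $m\ge 2/\epsilon$ |
| Textured | texture weights undivided | $m^{\Theta(1/\epsilon)}$ | $m\ge 1/\epsilon^2$ |
| General bilinear | arbitrary | $m^{\Theta(1/\epsilon^2)}$ | $m\ge m_0(\epsilon)$ |

The second row is our main result. Its upper bound is attained by an explicit algorithm and improves on the exponent $1/\epsilon^2$ given by standard sampling. Its lower bound holds even with known light and with shading and albedo in $[1/4,3/4]$. The last row shows that no guarantee valid for all bilinear programs could give this improvement. Assuming the Satisfiability Hypothesis, we also show that the powers $1$ and $2$ of $1/\epsilon$ are optimal for the running time of arbitrary algorithms.

Section 2 discusses earlier work, Section 3 defines certificates and Section 4 states the programs. Section 5 proves the upper bounds and Section 6 the lower bounds. Section 7 discusses their scope.

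## 2. Related Work

The algorithm of [7] uses McCormick envelopes [15]. Semidefinite relaxations have since been used to certify camera and shape fits [21], without texture. Convergence orders for branching on a subset of the variables are analyzed in [14]. The benefit of a second order approximation error is classical when the nonconvex dimension is fixed [20]. Here that dimension grows with $m$.

Over a simplex, Maurey's sampling argument [18] replaces a point by an average of $k$ vertices. Searching these $m^{O(k)}$ averages minimizes a bounded polynomial of fixed degree to within $O(1/k)$ [8]. Applied to the squared residual, this guarantees only $O(1/\sqrt k)$ in RMS error, and hence time $m^{O(1/\epsilon^2)}$. That is the best earlier guarantee we know for the textured model. More general frameworks appear in [5, 9]. Closest to our algorithm is that of Barman [4], which also solves a convex program around each sparse point, with exponent proportional to $1/\epsilon^2$. Our one-sided certificates use conditioning to reduce variance, as in correlation rounding [3].

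Lower bounds for branch and bound are best developed in integer programming. We borrow Jeroslow's use of symmetry [13] and the idea of counting how many points of a large family can share a leaf; see [10]. Our sign patterns are the standard BCH construction [2]. The conditional bounds start from a grouping of clauses and variables of the kind used for dense constraint problems [1], which we phrase as a crossword [12]. We know of no earlier lower bound on the exponent for the textured model.

## 3. Branch and Bound

Images are vectors in $\mathbb R^N$ and are multiplied pixelwise. Their inner products and norms are averages over pixels, so $\|f\|_1\le\|f\|_2\le\|f\|_4$. For a vector of coefficients, $|c|$ is the ordinary Euclidean norm.

Throughout, $\|\cdot\|$ is either $\|\cdot\|_1$ or $\|\cdot\|_2$, and every result holds for both. Given an observation $u$ and a predicted image $I(z)$, we minimize $\Phi(z)=\|u-I(z)\|$. The minimum is $\Phi^*$.

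A *cell* is any subset $Q$ of the feasible set. Its *hull bound* is

$$H(Q)=\inf\{\|u-y\| : y\in\operatorname{conv} I(Q)\}.\tag{1}$$

An *$\epsilon$-certificate* is a finite cover of the feasible set by cells with $H(Q)\ge\Phi^*-\epsilon$. Its size is the number of cells.

Suppose a method bounds each node $Q$ by minimizing $\|u-y\|$ over a convex set containing $I(Q)$. The LP and SOCP relaxations of [7] do this, since their predicted image is linear in the lifted variables. Such a bound is at most $H(Q)$, so the leaves at termination form an $\epsilon$-certificate. A lower bound on certificate size therefore applies to every relaxation of this kind, with any branching rule and any cuts valid for the cell.

## 4. Formulation

### 4.1. The textured program

Let $X^i_j\in\mathbb R^n$ be the scaled normal, or other lighting features, of shape exemplar $i$ at pixel $j$. Let $\rho^l\in[-1,1]^N$ be texture exemplar $l$. There are at most $m\ge2$ exemplars of each kind. The light $a$ lies in a rectangle $\mathcal Q_a\subseteq[-1,1]^n$, which may be a single point, and $n$ is fixed. The absolute entries of each $X^i_j$ sum to at most $1$.

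As in the face experiments of [7], weights lie in a probability simplex, denoted $\Delta$. The shading and the albedo are

$$S(a,\alpha)_j=a^\top\sum_i\alpha_iX^i_j,\qquad T(\beta)=\sum_l\beta_l\rho^l .$$

Both take values in $[-1,1]$. We formalize the trilinear extension suggested in [7] as

$$\min\ \|u-S(a,\alpha)\,T(\beta)\|\quad\text{subject to}\quad a\in\mathcal Q_a,\ \ \alpha,\beta\in\Delta.\tag{2}$$

### 4.2. The general bilinear program

With known light, (2) is a special case of

$$\min\ \Big\|u-\sum_{i,l}\alpha_i\beta_lY^{il}\Big\|\quad\text{subject to}\quad\alpha,\beta\in\Delta,\tag{3}$$

where $Y^{il}\in[-1,1]^N$. This is the program of [7] with both sets of variables large.

### 4.3. A note on rectangles

Tighter relaxations alone cannot make rectangular subdivision efficient for (2).

**Proposition 1.** *For $m$ divisible by $4$, there is an instance of (2), with known light and signed data, for which every $\frac1{50}$-certificate by axis-parallel rectangles has at least $e^{m/32}$ cells.*

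*Proof.* Let $m=4r$ and index both kinds of exemplars by $(\sigma,b,c)\in\{\pm1\}\times[r]\times\{0,1\}$. Let $x$ and $y$ be the means of $\sigma$ under $\alpha$ and $\beta$. Use three pixels, with $S=(x,x,1)$, $T=(y,1,y)$ and $u=(1,0,0)$. Since

$$1-xy+|x|+|y|\ge1,\qquad(1-xy)^2+x^2+y^2\ge1,$$

we have $\Phi^*=\|u\|\ge1/3$.

For $w\in\{0,1\}^r$, let $\alpha^w$ be uniform on the exemplars $(\pm1,b,w_b)$. Suppose a rectangle contains $(\alpha^w,\alpha^w)$ and $(\alpha^{w'},\alpha^{w'})$, where $w,w'$ differ in a fraction $h\ge1/4$ of positions. At those positions we may move all weight to the two positive exemplars, or to the two negative ones, without leaving the rectangle. This gives the images $(h^2,h,h)$ and $(h^2,-h,-h)$. Their midpoint has error $(1-h^2)\Phi^*\le\Phi^*-1/48$, so the rectangle is not in the certificate.

Greedy selection and Hoeffding's inequality give at least $e^{r/8}$ words at mutual distance at least $r/4$. □

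## 5. Branching strategy

Call $\alpha\in\Delta$ *$k$-uniform* if $k\alpha$ is integral. There are at most $\binom{m+k-1}{k}\le m^k$ such points. We use the following form of Maurey's argument.

**Lemma 1.** *Let $v_i\in[-1,1]^N$ and $v=\sum_i\alpha_iv_i$. Let $\hat v$ be the mean of $k$ of the $v_i$, drawn independently from $\alpha$. Then $\mathbb E\|v-\hat v\|_2^2\le1/k$ and $\mathbb E\|v-\hat v\|_4^4\le4/k^2$.*

*Proof.* At each pixel, a centered draw has variance at most $1$ and magnitude at most $2$, so its fourth moment is at most $4$. The centered mean has variance at most $1/k$ and fourth moment at most $(4k+3k(k-1))/k^4\le4/k^2$. □

Applied first to $\alpha$ and then to $\beta$, the lemma puts every image of (3) within $2/\sqrt k$ of the image of a $k$-uniform pair. For $k=\lceil4/\epsilon^2\rceil$, the preimages of these balls form an $\epsilon$-certificate, and the best pair is $\epsilon$-optimal. This is the standard bound $m^{O(1/\epsilon^2)}$.

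### 5.1. Branching on both factors

For (2), it suffices to locate each factor to within about $\sqrt\epsilon$. Let $0<\epsilon\le1$.

- Set $k=\lceil16/\epsilon\rceil$ and split $\mathcal Q_a$ into at most $\lceil8/\epsilon\rceil^n$ boxes of side at most $\epsilon/4$.
- For each box center $a_0$ and each $k$-uniform pair $\alpha_0,\beta_0$:
  - put $S_0=S(a_0,\alpha_0)$, $T_0=T(\beta_0)$ and $\Lambda(\alpha,\beta)=S_0T(\beta)+S(a_0,\alpha)T_0-S_0T_0$;
  - minimize $\|u-\Lambda(\alpha,\beta)\|$ over $\alpha,\beta\in\Delta$ subject to
  $$\|S(a_0,\alpha)-S_0\|_4\le\sqrt{2/k},\qquad\|T(\beta)-T_0\|_4\le\sqrt{2/k}.\tag{4}$$
- Among the resulting points $(a_0,\alpha,\beta)$, return one with the least $\Phi$.

**Proposition 2.** *The algorithm returns an $\epsilon$-optimal point and an $\epsilon$-certificate for (2). The number of cells, and of convex programs, is at most $\lceil8/\epsilon\rceil^n\binom{m+k-1}{k}^2$. For $m\ge2/\epsilon$, this is $(\epsilon m)^{O(1/\epsilon)}$.*

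*Proof.* A light box together with (4) defines a convex cell $Q$. These cells cover the feasible set by Lemma 1. Replacing $a$ by $a_0$ changes each pixel by at most $\epsilon/8$, and

$$S(a_0,\alpha)T(\beta)-\Lambda=(S(a_0,\alpha)-S_0)(T(\beta)-T_0).$$

By Cauchy–Schwarz, $\|I-\Lambda\|_2\le\epsilon/8+2/k\le\epsilon/4$ on $Q$.

Let $\lambda_Q$ be the value of the convex program. Its minimizer has $\Phi\le\lambda_Q+\epsilon/4$. Since $\Lambda(Q)$ is convex,

$$H(Q)\ge\lambda_Q-\epsilon/4\ge\Phi^*-\epsilon/2.$$

A cell containing an optimum has $\lambda_Q\le\Phi^*+\epsilon/4$, so the returned point is $\epsilon/2$-optimal. The remaining $\epsilon/2$ allows each program to be solved approximately, in polynomial time. The final estimate follows from $\binom{m+k-1}{k}\le(e(1+m/k))^k$. □

### 5.2. Leaving the texture undivided

The principle of [7] is to leave one set of variables undivided. The relaxation gap in their convergence proof is linear in the width of a cell. This suggests locating the shading to within $\epsilon$, which would bring back the exponent $1/\epsilon^2$. Suitably chosen cells avoid this loss.

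**Proposition 3.** *For $0<\epsilon\le1$, every instance of (2) has an $\epsilon$-certificate of size $m^{O(1/\epsilon)}$ in which each cell is a product of a light box, a polytope of shape weights and the whole texture simplex.*

Let $k=\lceil4/\epsilon\rceil$ and $\delta=1/k$. Fix $a_0\in\mathcal Q_a$ and write $S(\alpha)=S(a_0,\alpha)$. For $g$ in the unit ball of the norm dual to $\|\cdot\|$, define

$$\phi_g(\alpha)=\min_l\ \langle g,\ S(\alpha)\rho^l-u\rangle .$$

Any two images are within distance $2$, so $\phi_g\le\Phi^*+2$. The main step is the following.

**Lemma 2.** *For every nonempty finite $W\subset\Delta$, some $g$ satisfies $\phi_g\ge\Phi^*-2\delta$ on at least a fraction $m^{-2k}/(4k)$ of $W$.*

*Proof.* For a distribution $\pi$ on $W$, let

$$V(\pi)=\mathbb E_\pi\|S-\mathbb E_\pi S\|_2^2,\qquad R(\pi)=\log_m\big(\#W\cdot\max_\alpha\pi(\alpha)\big).$$

Let $Z$ be a random variable with at most $m^r$ values, jointly distributed with $\alpha\sim\pi$. The conditional distributions satisfy $\pi_z\le\pi/\Pr[Z=z]$. The entropy of $Z$ is at most $r\log m$, so

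$$\mathbb E\,R(\pi_Z)\le R(\pi)+r.\tag{5}$$

First take the uniform distribution on $W$, and let $Z$ consist of $k$ indices drawn from $\alpha$. The conditional mean predicts $S$ at least as well as the sample mean does. By Lemma 1 and (5), some conditional distribution therefore has $V+\delta^2R\le\delta+k\delta^2=2\delta$.

From now on, let $\pi$ minimize the continuous function $V+\delta^2R$. Then $R(\pi)\le2k$. Write $\bar S=\mathbb E_\pi S$.

Assign any texture weights $\beta^\alpha$ to each $\alpha\in W$. Draw $\alpha\sim\pi$ and then $l\sim\beta^\alpha$. Conditioning on $l$ lowers the expected value of $V$ by $\mathbb E\|\mathbb E[S\mid l]-\bar S\|_2^2$. By (5) and the minimality of $\pi$, this decrease is at most $\delta^2$. Now

$$\mathbb E\,[S(\alpha)T(\beta^\alpha)]=\bar S\ \mathbb E\rho^l+\mathbb E\big[(\mathbb E[S\mid l]-\bar S)\,\rho^l\big].\tag{6}$$

The first term on the right is a feasible image. The second has norm at most $\delta$.

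As the assignment varies, the left side of (6) thus ranges over a compact convex set at distance at least $\Phi^*-\delta$ from $u$. By duality, some $g$ has $\langle g,y-u\rangle\ge\Phi^*-\delta$ throughout this set. Minimizing over assignments gives $\mathbb E_\pi\phi_g\ge\Phi^*-\delta$.

Since $\phi_g\le\Phi^*+2$, the event $\phi_g\ge\Phi^*-2\delta$ has $\pi$-probability at least $\delta/(2+2\delta)\ge1/(4k)$. Finally, $R(\pi)\le2k$ says that $\pi$ is at most $m^{2k}$ times the uniform distribution. □

*Proof of Proposition 3.* Start with the $k^2$-uniform points, of which there are at most $m^{k^2}$. Apply Lemma 2 repeatedly to those not yet covered. After at most $1+4k^3m^{2k}\ln m$ steps, each satisfies $\phi_g\ge\Phi^*-2\delta$ for a chosen $g$.

We have $|\phi_g(\alpha)-\phi_g(\alpha')|\le\|S(\alpha)-S(\alpha')\|_2$. By Lemma 1, the polytopes $\{\alpha\in\Delta:\phi_g(\alpha)\ge\Phi^*-3\delta\}$ therefore cover $\Delta$.

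Do this at the centers of at most $k^n$ light boxes of side at most $2\delta$. Every image $y$ of a resulting cell satisfies $\langle g,y-u\rangle\ge\Phi^*-4\delta$. Convex combinations preserve this inequality, so $H(Q)\ge\Phi^*-\epsilon$. □

## 6. Lower bounds

Our images consist of two to four *patches*. Each patch has a power of two as its number of pixels, and we repeat pixels to make the patches equal in size. The error $\Phi$ is then at least the average $L_1$ error of the patches, and at most their largest $L_2$ error.

### 6.1. Two building blocks

Given $M$, take a field $\mathbb F$ of order $2^d$ with $M<2^d\le2M$, and distinct nonzero $x_1,\dots,x_M\in\mathbb F$. Define sign patterns on $\mathbb F$ and on $\mathbb F^2$ by

$$\chi_i(y)=(-1)^{\operatorname{Tr}(x_iy)},\qquad\psi_i(y,z)=(-1)^{\operatorname{Tr}(x_iy+x_i^3z)}.$$

Each family consists of distinct nontrivial characters, so it is orthonormal with mean zero. We take a new family whenever a patch needs a different index set.

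**Lemma 3.** *If $f=\sum_ic_i\psi_i$, then $|c|/2\le\|f\|_1\le\|f\|_2=|c|$.*

*Proof.* A product of four patterns has nonzero mean only if their field elements satisfy $x+x'=y+y'=s$ and $x^3+x'^3=y^3+y'^3$. If $s=0$, the elements are equal in pairs. Otherwise, $x^3+x'^3=s^3+sxx'$ gives $xx'=yy'$, so $\{x,x'\}=\{y,y'\}$. Hence $\|f\|_4^4\le3|c|^4$. For $c\neq0$, Hölder's inequality gives $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2\ge|c|/\sqrt3$. □

The second block uses texture to force the shape weights to be concentrated. To produce a flat image, the albedo must be proportional to the reciprocal of the shading. At fixed mean shading, the mean of that reciprocal measures how much the shading varies. A lower limit on the mean albedo therefore demands variation, which widely spread weights cannot supply.

For readability we let shading and albedo range over $[1/2,3/2]$. Halving both gives an instance of (2) with $n=1$, $\mathcal Q_a=\{1\}$ and exemplars in $[1/4,3/4]$. It divides all errors by $4$.

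Fix $0<\eta\le1/8$ and $B\ge1$. The *flat patch* has pixel set $\mathbb F$ and the following data.

- Shape exemplar $i$ has shading $1+\eta\chi_i$.
- The texture exemplars are $1+\chi/2$ for every character $\chi$, and $1-\chi/2$ for every nontrivial $\chi$. There are fewer than $4M$ of them. They equal $1$ on all other patches.
- The observation is the constant $\theta$, where $1/\theta=1+\eta^2/((1+\eta)B)$.

**Lemma 4.** *(a) If $|\alpha|^2\ge1/B$, some $\beta$ fits the flat patch exactly. (b) If $(\alpha,\beta)$ has $L_1$ error at most $\eta^3/B$ on this patch, then $|\alpha|^2\ge(1-4\eta)/B$.*

*Proof.* Write $S=1+\eta s$, where $s=\sum_i\alpha_i\chi_i$. Then $s$ takes values in $[-1,1]$, with mean $0$ and mean square $|\alpha|^2$. Let $h$ be the mean of $1/S$. From $1/S=1-\eta s+\eta^2s^2/S$ we obtain

$$1+\frac{\eta^2|\alpha|^2}{1+\eta}\le h\le1+\frac{\eta^2|\alpha|^2}{1-\eta}.\tag{7}$$

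Let $\|f\|_A$ be the sum of the absolute Fourier coefficients of $f$. This norm is submultiplicative, and $\|s\|_A=1$. The feasible albedos are exactly those $T$ with mean at least $1$ and $\|T-1\|_A\le1/2$.

For (a), take $T=\theta/S$. Its mean $\theta h$ is at least $1$ by (7). The geometric series for $1/S$ gives $\|T\|_A\le1/(1-\eta)$. Hence $\|T-1\|_A=\|T\|_A-1\le1/2$, and $T$ is feasible.

For (b), let $\xi\le\eta^3/B$ be the error. Dividing the residual by $S$ and averaging gives $\theta h\ge1-\xi/(1-\eta)$, so $h\ge1/\theta-2\xi$. By (7),

$$B|\alpha|^2\ge\frac{1-\eta}{1+\eta}-2\eta\ge1-4\eta.\qquad\square$$

### 6.2. The textured program

**Proposition 4.** *There are constants $c,\epsilon_0>0$ with the following property. For all $0<\epsilon\le\epsilon_0$ and $m\ge2/\epsilon$, some instance of (2) has no $\epsilon$-certificate of size less than $(\epsilon m)^{c/\epsilon}$. It has known light, $O(m^2)$ pixels, and shading and albedo in $[1/4,3/4]$.*

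*Proof.* We work before halving, with tolerance $4\epsilon$. Set

$$\eta=\tfrac18,\quad D=512,\quad B=\Big\lfloor\frac1{20480\,\epsilon}\Big\rfloor,\quad r=\Big\lfloor\frac m{4B}\Big\rfloor,\quad\omega=\frac{\eta^3}B .$$

Then $4\epsilon\le\omega/10$ and $r\ge eD\epsilon m$.

Use $M=Br\le m/4$ shape exemplars, indexed by $[B]\times[r]$. The first patch is the flat patch. On the second, exemplar $i$ has shading $1+\eta^3\psi_i/\sqrt B$ and the observation is $1$. The first patch thus rewards concentrated weights and the second penalizes them.

At any feasible point, either the first patch has $L_1$ error above $\omega$, or $|\alpha|^2\ge1/(2B)$ by Lemma 4. In the latter case, Lemma 3 gives $L_1$ error at least $\omega/3$ on the second patch. Hence $\Phi^*\ge\omega/6$, and every cell of a certificate has

$$H(Q)\ge\omega/6-\omega/10=\omega/15.\tag{8}$$

Let $t=\lceil B/D\rceil$. A word in $[r]^B$ agrees in at least $t$ positions with at most $\binom Btr^{B-t}\le(eD)^tr^{B-t}$ words. Greedy selection therefore gives a code of size at least

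$$\big(r/(eD)\big)^t\ge(\epsilon m)^{B/D}$$

whose distinct words agree in fewer than $B/D$ positions.

For a codeword $w$, let $\alpha^w$ be uniform on the exemplars $(b,w_b)$. By Lemma 4, some $\beta^w$ makes the first patch exact.

Suppose a cell contains $D$ of the points $(\alpha^w,\beta^w)$. The mean $\bar\alpha$ of their shape weights satisfies

$$|\bar\alpha|^2\le\frac1{D^2}\Big(\frac DB+\frac{D(D-1)}{DB}\Big)\le\frac2{DB}.\tag{9}$$

The mean of their images is exact on the first patch. On the second, the image is affine in $\alpha$, so its $L_2$ error is $\eta^3|\bar\alpha|/\sqrt B\le\omega/16$. This contradicts (8).

A certificate therefore has at least $(\epsilon m)^{B/D}/D\ge(\epsilon m)^{B/512-9}$ cells, which proves the claim for small $\epsilon$. □

### 6.3. The general bilinear program

**Proposition 5.** *There are constants $c,\epsilon_0>0$ with the following property. For every $0<\epsilon\le\epsilon_0$ and all $m\ge m_0(\epsilon)$, some instance of (3) with $O(m^2)$ pixels has no $\epsilon$-certificate of size less than $m^{c/\epsilon^2}$.*

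A *crossword* is a $K\times K$ grid with a nonempty dictionary of words in $\Sigma^K$ for each row and each column. A *filling* selects one word from each dictionary. Square $(p,q)$ is a *conflict* if the word $v$ of row $p$ and the word $w$ of column $q$ have $v_q\ne w_p$.

A crossword defines an instance of (3). Index $\alpha$ by the row words $(p,v)$ and $\beta$ by the column words $(q,w)$. Use three patches, on which $Y^{(p,v),(q,w)}$ equals, respectively,

$$\mathbf 1[v_q\ne w_p],\qquad\psi_p,\qquad\psi_q.\tag{10}$$

The observation is $0$ on the first patch and $\frac1K\sum_p\psi_p$ on the other two. Uniform weights on a filling without conflicts fit all three exactly.

Any $(\alpha,\beta)$ defines a random filling: each row and column independently draws a word in proportion to its weight. A dictionary of weight zero uses an arbitrary word.

**Lemma 5.** *Suppose each patch in (10) has $L_1$ error at most $\gamma/\sqrt K$. Then the row masses of $\alpha$ and the column masses of $\beta$ are each within total variation distance $\gamma$ of uniform. The expected fraction of conflicts in the random filling is at most $3\gamma$.*

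*Proof.* By Lemma 3, each mass vector is within Euclidean distance $2\gamma/\sqrt K$ of uniform. Cauchy–Schwarz gives the first claim. The error on the first patch is the probability of a conflict when $p$ and $q$ are drawn from these masses. Making both uniform changes it by at most $2\gamma$. □

*Proof of Proposition 5.* Let $D=2^{17}$, $\kappa=\lfloor1/(40000D\epsilon^2)\rfloor$ and $K=D\kappa$. Then $\epsilon\le1/(200\sqrt K)$. Let $\Sigma$ be the largest field of characteristic two whose order $r$ satisfies $Kr^\kappa\le m$. For large $m$, we have $r\ge K$ and $r^\kappa\ge\sqrt m$.

Every dictionary consists of the evaluations, at $K$ fixed distinct points, of all polynomials of degree below $\kappa$. Distinct words differ in more than half their positions. To (10), add a fourth patch with entries $\psi_{(p,v)}$ and observation $0$.

Suppose the first three patches have $L_1$ error at most $\gamma/\sqrt K$, with $\gamma=1/26$. Let $\mu_p$ be the mass of row $p$. Let $c_p$ be the probability that two independent draws $v,v'$ for that row coincide.

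For uniform $p,q$, comparing both draws with the word of column $q$ gives $\Pr[v_q\ne v'_q]\le6\gamma$, by Lemma 5. The average of the $c_p$ is thus at least $1-12\gamma$, and $\sum_p\mu_pc_p\ge1-13\gamma=1/2$. It follows that

$$|\alpha|^2=\sum_p\mu_p^2c_p\ge\sum_p(\mu_pc_p)^2\ge\frac1{4K}.$$

The fourth patch then has $L_1$ error at least $1/(4\sqrt K)$. So some patch always has $L_1$ error at least $1/(26\sqrt K)$, and $\Phi^*\ge1/(104\sqrt K)$.

Each bivariate polynomial of degree below $\kappa$ in both variables gives a filling without conflicts. There are $r^{\kappa^2}\ge m^{\kappa/2}$ such fillings, and any two share fewer than $K/D$ rows.

Average the images of any $D$ of them. The result is exact on the first three patches. As in (9), its $L_2$ error on the fourth is at most

$$\sqrt{\frac2{DK}}=\frac1{256\sqrt K}<\Phi^*-\epsilon.$$

Each cell therefore contains fewer than $D$ of these points, and a certificate has at least $m^{\kappa/2}/D$ cells. □

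### 6.4. Arbitrary algorithms

Methods outside the framework of Section 3 need not produce a certificate of our kind. For them we use the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [19], in this form: there is no $\delta>0$ for which 3-SAT with $L$ clauses is solvable in time $2^{O(L^{1-\delta})}$. We do not use the stronger Exponential Time Hypothesis, which has recently been reported false; see [16].

**Proposition 6.** *Assume SH and fix $0<\delta<1$. No deterministic algorithm, given an instance and $\epsilon$, distinguishes $\Phi^*=0$ from $\Phi^*>\epsilon$ in time*

$$2^{\operatorname{poly}(1/\epsilon)}\,\ell^{\,O(1/\epsilon^{1-\delta})}\ \text{ for (2)},\qquad\text{or}\qquad2^{\operatorname{poly}(1/\epsilon)}\,\ell^{\,O(1/\epsilon^{2-\delta})}\ \text{ for (3)},$$

*where $\ell$ is the input length. For (2), this holds with known light and with shading and albedo in $[1/4,3/4]$.*

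The proof reuses the patches above and is given in the appendix.

## 7. Discussions

Without texture, the method of [7] branches in a number of dimensions that does not depend on the number of exemplars. With texture, the number of leaves must in the worst case grow as a power of $m$ whose degree is proportional to $1/\epsilon$. One-sided subdivision can still attain that degree, but rectangles cannot.

Further factors do not change the power of $1/\epsilon$. For a product of $d$ blends with values in $[-1,1]$, Taylor's theorem bounds the linearization error by the sum of the $\binom d2$ pairwise products of absolute deviations. The proof of Proposition 2 then applies with $k=O(d^2/\epsilon)$.

These are worst-case results with unoptimized constants, and they do not predict running times on real faces. Sum of squares relaxations of the squared error can exceed the hull bound, so only the conditional Proposition 6 applies to them. Proposition 3 is an existence result: we have not shown how to find its cells in time $m^{O(1/\epsilon)}$.

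## Appendix

We use Dinur's nearly linear PCP theorem [11], with the degree reduction of [17], in the following form. There are constants $\gamma_1>0$ and $d$, and a polynomial time map from 3-CNF formulas with $L_0$ clauses to 3-CNF formulas with $L\le L_0(\log L_0)^{O(1)}$ clauses and at most $d$ occurrences of each variable. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least $\gamma_1L$ output clauses.

**Lemma 6.** *There is a constant $\gamma_0\in(0,1]$ such that, given an output formula and $K\le L^{1/5}$, one can in time $2^{O(L/K)}$ either refute the formula or construct a $K\times K$ crossword as follows. If the formula is satisfiable, some filling has no conflicts. Otherwise, every filling has at least $\gamma_0K^2$ conflicts. The alphabet and dictionaries have size $2^{O(L/K)}$.*

*Proof.* Split the variables that occur in the formula into $K$ groups of size at most $\lceil3L/K\rceil$, one for each column. The type of a clause is the set of groups it meets, so there are at most $K^3$ types. Sort the clauses by type and deal them cyclically to the rows. Each row receives at most $\lceil L/K\rceil$ clauses. The number of these meeting a given group is at most

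$$d\lceil3L/K\rceil/K+K^3=O(L/K^2).$$

The words of a row are the assignments to its variables that satisfy its clauses. If there are none, the formula is refuted. The words of a column are all assignments to its group. The letter in square $(p,q)$ is the restriction to the variables shared by row $p$ and column $q$.

A satisfying assignment gives a filling without conflicts. Conversely, the columns of any filling define an assignment. Each clause it violates has a variable in a conflicting square of that clause's row. Each square accounts for $O(L/K^2)$ clauses, which proves the lemma. □

*Proof of Proposition 6.* Take $K$ to be a power of two. We convert the crossword into each program.

For (3), use the patches (10). A satisfiable formula gives $\Phi^*=0$. Otherwise, Lemma 5 with $\gamma=\gamma_0/4$ gives $\Phi^*\ge\gamma_0/(12\sqrt K)$.

For (2), call each row and each column a *block*, and put $B=2K$. Use one shape exemplar for each word of each block. Fix a rational $0<\eta\le\gamma_0/160$ and index rows and columns by $\mathbb Z_K$. There are three patches.

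- The first is the flat patch.
- On the second, a word of block $b$ has shading $1+\psi_b/2$. The observation is $1+\frac1{2B}\sum_b\psi_b$.
- The third has $K$ equal parts, indexed by $h\in\mathbb Z_K$, and uses patterns indexed by $\mathbb Z_K\times\Sigma$. On part $h$, the row word $(p,v)$ has shading $1+\frac12\psi_{(p,\,v_{p+h})}$. The column word $(q,w)$ has shading $1-\frac12\psi_{(q-h,\,w_{q-h})}$. The observation is $1$.

Uniform weights on a filling without conflicts fit the last two patches exactly. Lemma 4 then gives $\Phi^*=0$.

Now let the formula be unsatisfiable, and suppose every patch has $L_1$ error at most $\eta^3/B$. Put $x=B\alpha$. By Lemma 3, the total $x$-weight of each block is within $4\eta^3\le\eta$ of $1$. Let $t_b$ be the largest $x$-weight in block $b$. By Lemma 4,

$$(1+\eta)\sum_bt_b\ge|x|^2\ge(1-4\eta)B.$$

The weight of a block outside its heaviest word is therefore at most $5\eta$ on average. Call a block *good* if that weight is at most $1/8$, in which case $t_b\ge3/4$. At most $80\eta K$ blocks are not good, and they meet at most $\gamma_0K^2/2$ squares.

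Fill the crossword with the heaviest words. At least $\gamma_0K^2/2$ conflicts lie between good blocks. They occur on at least $\gamma_0K/2$ of the diagonals $q=p+h$.

At such a conflict, let $\sigma$ be the letter of the row word. On part $h$, the coefficient of $\psi_{(p,\sigma)}$ in the predicted image is at least $(3/4-1/8)/(2B)\ge1/(4B)$. By Lemma 3, that part has $L_1$ error at least $1/(8B)$. The third patch thus has error at least $\gamma_0/(16B)>\eta^3/B$, a contradiction. Hence $\Phi^*=\Omega(1/K)$.

Both instances have length $\ell=2^{O(L/K)}$ and can be built in time $2^{O(L/K)}$. We may take $\epsilon=\Theta(1/K)$ for (2) and $\epsilon=\Theta(1/\sqrt K)$ for (3).

Suppose either algorithm in the proposition exists. Choose $K=\Theta(L^\zeta)$, with $0<\zeta<1/5$ small enough that its $\operatorname{poly}(1/\epsilon)$ term is $O(\sqrt L)$. It then decides the formula in time $2^{O(\sqrt L+L/K^{\delta/2})}$. This is $2^{O(L_0^{1-\delta'})}$ for some $\delta'>0$, contradicting SH. □
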